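# SEPARATE REGULAR POINT CONDITIONS AND THE EXISTENCE OF LAGRANGE MULTIPLIERS IN FUNCTION SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For problems with a smooth equality constraint and a convex inequality constraint, Ito and Kunisch obtained nontrivial multipliers from a regular point condition for one constraint if the other has finite-dimensional range, and from a joint condition otherwise. We determine exactly for which weakly compactly generated range spaces it suffices that each constraint is regular on its own. For an equation in $L^p$ and a pointwise inequality in $L^q$ or $W_0^{1,q}$ on a bounded Lipschitz domain, $1<p,q<\infty$, this suffices unless $q=2$, $q=p$, or $2<q<p$. In each of these cases a linear counterexample is constructed. For the remaining exponents and inequalities in $L^q$, we prove a dimension-free regularity estimate and show that its exponent is optimal.

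**Key words.** Lagrange multipliers, regular point condition, pointwise constraints, basic sequences

**AMS subject classifications.** 49K27, 90C46, 90C48, 46B15

## 1. Introduction.

We are concerned with the multiplier rule for

$$
\text{(P)}\qquad\begin{cases}\min\ F_0(y)+F_1(y)\\ \text{subject to } G_1(y)=0,\quad G_2(y)\le 0,\quad y\in\mathcal C.\end{cases}
$$

Here $F_0$ and $G_1:X\to Y$ are $C^1$, while $F_1$, $G_2:X\to Z$, and $\mathcal C$ are convex. The inequality means that $G_2(y)$ belongs to a closed convex cone $K$. Let $y^*$ be a local minimum and let $D=\mathcal C\cap\operatorname{dom}F_1$. Ito and Kunisch [IK] use the conditions

$$
\begin{aligned}
&(\mathrm R_1)&&0\in\operatorname{int}G_1'(y^*)(D-y^*),\\
&(\mathrm R_2)&&0\in\operatorname{int}(G_2(D)-K),\\
&(\mathrm R)&&0\in\operatorname{int}\{(G_1'(y^*)(y-y^*),\,G_2(y)-k):y\in D,\ k\in K\}.
\end{aligned}
$$

Their Theorems 3.1–3.3 provide a nontrivial multiplier under $(\mathrm R_2)$ if $\dim Y<\infty$, under $(\mathrm R_1)$ if $\dim Z<\infty$, and under (R) without restriction on the dimensions. We ask how far the finite-dimensionality assumptions can be relaxed if only the separate conditions $(\mathrm R_1)$ and $(\mathrm R_2)$ are available.

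Some restriction is needed, as a familiar type of state constraint shows. Let $Y=Z=L^2(0,1)$, and minimize $-\int_0^1u\,dt$ over $(x,u)\in L^2\times L^2$ subject to

$$\int_0^tu\,ds-x(t)=0,\qquad x(t)-(1-t)\le0 .$$

Each constraint mapping is onto, and $(0,0)$ is optimal. Complementarity forces the multiplier of the inequality to vanish, and then the other two multipliers vanish as well.

It turns out that this example depends on the exponent $2$. If $Y=L^2$ and $Z=L^q$ with $1<q<\infty$, $q\ne2$, then $(\mathrm R_1)$ and $(\mathrm R_2)$ always yield a nontrivial multiplier. If, moreover, some $\hat y\in D$ solves the linearized equation and satisfies $G_2(\hat y)<0$ almost everywhere, then (R) holds. No compactness is required of the data. We identify the obstruction for general range spaces, which we call resonance, and show that it produces a counterexample whenever the spaces are weakly compactly generated.

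Condition (R) goes back to Robinson [Rb] and Zowe and Kurcyusz [ZK]. The usual ways to obtain nontrivial multipliers without it are finite codimensionality of the joint set of variations [LY, LLZZ] and normal compactness assumptions on the sets or mappings involved [M]. Examples showing that some such assumption is needed are given in [BZ]. Slater conditions without interior points are known to suffice when a convex set is coupled with finitely many linear constraints [BL]. In the present results both range spaces may be infinite-dimensional and $K$ may have empty interior. The hypothesis that links the constraints concerns only the ordered range spaces.

The closest antecedent that we know of is linear. Rosenthal [R1] proved that totally incomparable closed subspaces have a closed sum, and González and Onieva [GO] treated the dual situation of spaces without a common infinite-dimensional quotient. Our argument in section 2 is a one-sided version of that idea. The resulting criterion is different: the absence of a common quotient is neither necessary nor sufficient here (Remark 4.1).

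The paper is organized as follows. Section 2 contains the multiplier rule for nonresonant spaces, with any finite number of constraints. The converse is proved in section 3. In section 4 the criterion is evaluated for Lebesgue spaces, Sobolev spaces, and $C_0(\Omega)$. Section 5 gives the quantitative estimate and matching examples. A lemma on Sobolev spaces is proved in the appendix.

## 2. Nonresonant case.

Let $X,Z_1,\dots,Z_m$ be real Banach spaces with closed convex cones $K_i\subset Z_i$, where $Z_1=Y$ and $K_1=\{0\}$. We write $u\le v$ if $u-v\in K_i$, and we set

$$K_i^\circ=\{\mu\in Z_i^*:\langle\mu,k\rangle\le0\text{ for all }k\in K_i\}.$$

In particular $K_1^\circ=Y^*$. Closed unit balls are denoted by $B$. Unless stated otherwise, products carry the maximum norm. We consider (P) with the inequalities $G_i(y)\le0$, $2\le i\le m$, and assume throughout that

$$
\text{(H)}\quad\begin{cases}
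F_0\in C^1(X,\mathbb R),\quad G_1\in C^1(X,Y);\\
F_1:X\to\mathbb R\cup\{\infty\}\text{ is proper, convex, and lower semicontinuous};\\
G_i:X\to Z_i\text{ is continuous and convex for the ordering},\ i\ge2;\\
\mathcal C\subset X\text{ is closed and convex}.
\end{cases}
$$

For a feasible $y^*\in D$ put $\Gamma_1(y)=G_1'(y^*)(y-y^*)$ and $\Gamma_i=G_i$ for $i\ge2$. Let $\Gamma=(\Gamma_i)$, $E=\prod Z_i$, and $\mathcal K=\prod K_i$. The regular point conditions become

$$(\mathrm R_i)\quad 0\in\operatorname{int}(\Gamma_i(D)-K_i),\qquad\qquad(\mathrm R)\quad0\in\operatorname{int}(\Gamma(D)-\mathcal K).$$

A *multiplier* is a pair $(\lambda_0,\mu)\in[0,\infty)\times\mathcal K^\circ$ such that

$$
\lambda_0\big(F_0'(y^*)(y-y^*)+F_1(y)-F_1(y^*)\big)+\langle\mu,\Gamma(y)\rangle\ge0\quad\text{for all }y\in D.\tag{2.1}
$$

The choice $y=y^*$ gives $\langle\mu_i,G_i(y^*)\rangle=0$ for all $i$. Thus for $m=2$ this is the optimality system (3.5) of [IK].

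**Definition 2.1.** The family $(Z_i,K_i)_{i=1}^m$ is *admissible* if, for every $X$ and all data satisfying (H), every local minimum at which $(\mathrm R_1),\dots,(\mathrm R_m)$ hold has a nonzero multiplier.

**Definition 2.2.** Two members $(Z_i,K_i)$ and $(Z_j,K_j)$, $i\ne j$, are *resonant* if there are weak\* null sequences $f_n\in K_i^\circ$ and $g_n\in K_j^\circ$ with $\inf|f_n|>0$, and a constant $C$, such that

$$
C^{-1}\Big|\sum a_nf_n\Big|\le\Big|\sum a_ng_n\Big|\le C\Big|\sum a_nf_n\Big|\tag{2.2}
$$

for all finitely supported sequences with $a_n\ge0$.

We use the following form of the open mapping theorem of Robinson and Ursescu.

**LEMMA 2.1.** *Let $L$ be a bounded linear operator between Banach spaces, and let $\Sigma$ be a closed convex subset of its domain with $0\in\Sigma$. Set*

$$\sigma(\mu)=\sup\{-\langle\mu,L\xi\rangle:\xi\in\Sigma\cap B\}.$$

*The following are equivalent: $0\in\operatorname{int}L\Sigma$; $\ \sigma\ge c|\cdot|$ for some $c>0$; $\ 0\in\operatorname{int}L(\Sigma\cap B)$.*

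*Proof.* If $0\in\operatorname{int}L\Sigma$, then $L(\Sigma\cap B)$ is convex and absorbing. By Baire's theorem its closure is a neighborhood of $0$, so $\sigma\ge c|\cdot|$.

If $\sigma\ge c|\cdot|$, this closure contains $cB$ by separation. Given $|e_0|\le c/2$, choose successively $\xi_k\in\Sigma\cap B$ such that $e_k=2e_{k-1}-L\xi_k$ has norm at most $c/2$. Then $e_0=L\sum2^{-k}\xi_k\in L(\Sigma\cap B)$. The remaining implication is obvious. ∎

**THEOREM 2.1.** *Assume that no two of the $(Z_i,K_i)$ are resonant. Let $y^*$ be a local minimum at which all $(\mathrm R_i)$ hold. Then exactly one of the following occurs.*

(a) *Condition* (R) *holds, and there is a multiplier with $\lambda_0=1$.*

(b) *There is a multiplier with $\lambda_0=0$ and $\mu\neq0$.*

*In particular, the family is admissible.*

*Proof.* Let $\Sigma$ consist of all $(h,t,z_2,\dots,z_m)$ with

$$y^*+h\in\mathcal C,\qquad F_1(y^*+h)\le F_1(y^*)+t,\qquad G_i(y^*+h)\le z_i\quad(i\ge2),$$

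and let $L(h,t,z)=(G_1'(y^*)h,z)$. The set $\Sigma$ is closed and convex, it contains $0$, and $L\Sigma=\Gamma(D)-\mathcal K$.

The origin is a local minimum of the smooth functional $F_0(y^*+h)+t$ over $\Sigma$, subject to the $C^1$ equation $(G_1(y^*+h),z)=0$. Condition (R) is the regularity condition of [ZK] for this problem. If it holds, the multiplier theorem of [ZK] gives $\mu\in E^*$ with

$$F_0'(y^*)h+t+\langle\mu,L(h,t,z)\rangle\ge0\quad\text{on }\Sigma.$$

This implies $\mu\in\mathcal K^\circ$ and (2.1) with $\lambda_0=1$. Moreover, (b) says that some nonzero functional is nonnegative on $L\Sigma$, so (R) excludes (b).

It remains to obtain a contradiction if both (R) and (b) fail. The function $\sigma$ of Lemma 2.1 is nonnegative, sublinear, weak\* lower semicontinuous, and Lipschitz with constant $\|L\|$. Since (b) fails, it vanishes only at $0$. Call a sequence $(\mu^n)$ *critical* if

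$$\mu^n\in\mathcal K^\circ,\qquad|\mu^n|=1,\qquad\sigma(\mu^n)\to0 .$$

At every weak\* cluster point of such a sequence $\sigma$ vanishes. Hence every critical sequence is weak\* null.

Critical sequences exist. Indeed, since (R) fails, Lemma 2.1 gives unit vectors along which $\sigma$ tends to $0$. For $i\ge2$ and $k\in K_i$, the vector whose only nonzero entry is $z_i=-k$ belongs to $\Sigma$. Therefore

$$\operatorname{dist}(\mu_i,K_i^\circ)=\sup_{k\in K_i\cap B}\langle\mu_i,k\rangle\le\sigma(\mu),$$

and these unit vectors can be replaced by nearby unit vectors in $\mathcal K^\circ$.

Choose a critical sequence for which $J=\{j:|\mu^n_j|\to0\}$ has maximal cardinality. A normalized weak\* null sequence has a basic subsequence [AK, section 1.5]. We may thus assume that $(\mu^n)$ is basic, that $\sigma(\mu^n)\le2^{-n}$, and that $|\mu_j^n|\le2^{-n}$ for $j\in J$.

Let $P_N$ be the set of finite sums $\mu=\sum_{n\ge N}a_n\mu^n$ with $a_n\ge0$. Their coefficients satisfy $a_n\le b|\mu|$ with a fixed $b$. Consequently

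$$
\sigma(\mu)\le b2^{1-N}|\mu|,\qquad|\mu_j|\le b2^{1-N}|\mu|\qquad(\mu\in P_N,\ j\in J).\tag{2.3}
$$

For each $i\notin J$ there is an $N$ such that

$$
|\mu_i|\ge|\mu|/N\quad\text{for all }\mu\in P_N.\tag{2.4}
$$

Otherwise there would be unit vectors $\nu^N\in P_N$ with $|\nu_i^N|<1/N$. By (2.3) they would form a critical sequence whose components in $J\cup\{i\}$ tend to $0$ in norm, contrary to the choice of $J$.

Since $|\mu^n|=1$, some index $i$ lies outside $J$. Apply Lemma 2.1 to the $i$th component of $L$. By $(\mathrm R_i)$,

$$c|\mu_i^n|\le\sigma(0,\dots,\mu_i^n,\dots,0)\le\sigma(\mu^n)+\|L\|\sum_{j\ne i}|\mu_j^n|.$$

Hence a second index $j$ lies outside $J$. By (2.4), both $|\mu_i|$ and $|\mu_j|$ are comparable to $|\mu|$ on $P_N$ for $N$ large. The sequences $(\mu_i^n)_{n\ge N}$ and $(\mu_j^n)_{n\ge N}$ therefore satisfy Definition 2.2, a contradiction. ∎

**COROLLARY 2.1.** *In addition to the assumptions of Theorem 2.1, let $\hat y\in D$ satisfy $\Gamma_1(\hat y)=0$ and $\langle\mu_i,G_i(\hat y)\rangle<0$ for all nonzero $\mu_i\in K_i^\circ$, $i\ge2$. Then* (a) *holds.*

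*Proof.* If $\lambda_0=0$, inserting $\hat y$ in (2.1) gives $\mu_i=0$ for $i\ge2$. Then $(\mathrm R_1)$ gives $\mu_1=0$. ∎

For the pointwise ordering of $L^q$, $q<\infty$, the condition on $G_i(\hat y)$ means that $G_i(\hat y)<0$ almost everywhere.

*Remark 2.1.* Suppose that $\dim Z_i<\infty$ or $\operatorname{int}K_i\ne\emptyset$. Then weak\* null sequences in $K_i^\circ$ are norm null, so $(Z_i,K_i)$ is not resonant with any space. If $(\mathrm R_i)$ fails for such an index, separation directly gives (b). Thus, under (H), Theorem 2.1 contains the nontriviality assertions of [IK, Theorems 3.1 and 3.2].

## 3. Resonant case.

A Banach space is weakly compactly generated (WCG) if it is the closed linear span of a weakly compact set. All separable spaces and all reflexive spaces are WCG.

We use a theorem of Johnson and Rosenthal [JR]; see also [LT, section 1.b]. Let $W$ be separable, and let $(f_n)\subset W^*$ be weak\* null with $\inf|f_n|>0$. After passing to a subsequence, there are a Banach space $V$ with a Schauder basis $(v_n)$ and a bounded linear surjection $Q:W\to V$ such that

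$$
Qx=\sum\langle f_n,x\rangle v_n .\tag{3.1}
$$

This extends to WCG spaces $W$. In fact, $W/\bigcap\ker f_n$ is WCG and has a countable separating family of functionals, so it is separable. Property (3.1) passes to further subsequences, by factoring out the closed span of the omitted $v_n$.

**LEMMA 3.1.** *Let $(Z_i,K_i)$ and $(Z_j,K_j)$ be resonant WCG spaces. The sequences in Definition 2.2 can be chosen such that both have property* (3.1) *and the following holds. For every $x\in Z_i$ there is $\tilde x\in Z_j$ with*

$$\langle f_n,x\rangle+\langle g_n,\tilde x\rangle\ge0\quad\text{for all }n,$$

*and for every $\tilde x\in Z_j$ there is such an $x\in Z_i$.*

*Proof.* Pass to a common subsequence for which we have surjections $Q:Z_i\to V$ and $\tilde Q:Z_j\to\tilde V$ as in (3.1). Their adjoints are isomorphic embeddings that map the coefficient functionals $v_n^*$, $\tilde v_n^*$ to $f_n$, $g_n$. Hence

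$$\Big|\sum a_nv_n^*\Big|\le C\Big|\sum a_n\tilde v_n^*\Big|\quad\text{for finitely supported }a\ge0 .$$

Let $0\ne w\in\operatorname{span}\{v_1,\dots,v_N\}$. We claim that $(\langle v_n^*,w\rangle)_{n\le N}$ belongs to the convex set

$$\{(\langle\tilde v_n^*,\tilde w\rangle)_{n\le N}:|\tilde w|\le2C|w|\}-\mathbb R_+^N .$$

If not, separation in $\mathbb R^N$ gives a nonzero $a\ge0$ with

$$2C|w|\,\Big|\sum a_n\tilde v_n^*\Big|\le\Big\langle\sum a_nv_n^*,w\Big\rangle\le C|w|\,\Big|\sum a_n\tilde v_n^*\Big|,$$

which is impossible. Truncate the resulting $\tilde w$ after $N$ terms. This gives a vector of norm at most $C'|w|$ all of whose coefficients dominate those of $w$, where $C'$ does not depend on $N$ or $w$.

Every $w\in V$ is an absolutely convergent sum of finitely supported vectors. By summation, its coefficients are dominated by those of some $\tilde w\in\tilde V$. Apply this to $w=-Qx$ and choose $\tilde x$ with $\tilde Q\tilde x=\tilde w$. The other assertion is symmetric. ∎

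**THEOREM 3.1.** *If two of the $(Z_i,K_i)$ are WCG and resonant, then the family is not admissible. There is a counterexample in which the cost and all $G_l$ are linear and $G_l(\mathcal C)=Z_l$ for every $l$.*

*Proof.* Take $i,j,f_n,g_n$ from Lemma 3.1. By (3.1) there is $v\in Z_i$ with $\alpha_n:=\langle f_n,v\rangle>0$ for all $n$. For $y=(x,t)\in X=E\times\mathbb R$ define

$$F_0(y)=-t,\qquad F_1=0,\qquad G_i(y)=x_i+tv,\qquad G_l(y)=x_l\quad(l\ne i),$$

and let

$$\mathcal C=\{y:\langle f_n,x_i\rangle+\langle g_n,x_j\rangle\ge-\alpha_n/n\text{ for all }n\}.$$

Lemma 3.1 shows that $G_l(\mathcal C)=Z_l$ for all $l$. If $y$ is feasible, then $\langle f_n,x_i+tv\rangle\le0$ and $\langle g_n,x_j\rangle\le0$. Hence $t\alpha_n\le\alpha_n/n$ for all $n$, so $t\le0$. Thus $y^*=0$ is a global minimum, and all $(\mathrm R_l)$ hold there.

The cone generated by $\mathcal C$ contains every $y$ for which $Qx_i$ and $\tilde Qx_j$ are finitely supported. Since $Q$ and $\tilde Q$ are open, this cone is dense in $X$. For any multiplier, the continuous linear functional $-\lambda_0t+\sum_l\langle\mu_l,G_l(y)\rangle$ is nonnegative on $\mathcal C$. It therefore vanishes identically, which gives $\mu=0$ and $\lambda_0=0$. ∎

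Theorems 2.1 and 3.1 together give the following characterization.

**COROLLARY 3.1.** *A family of WCG range spaces is admissible if and only if no two of its members are resonant.*

## 4. Pointwise constraints.

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. The range spaces of the inequalities are now ordered pointwise, so that $K=-Z_+$. For $m=2$ we speak of admissibility of the pair $(Y,Z)$.

If $Z=L^q(\Omega)$ or $Z=W_0^{1,q}(\Omega)$ with $1<q<\infty$, put $\Lambda=\ell^q$ and $r=q/(q-1)$. If $Z=C_0(\Omega)$, put $\Lambda=c_0$ and $r=1$.

We use the following standard gliding hump fact [KP]. If $(\varphi_n)$ is bounded in $L^s(\Omega)$, $1<s<\infty$, and tends to $0$ in measure, then a subsequence is a summable perturbation of a disjointly supported sequence. Along this subsequence

$$
\Big|\sum a_n\varphi_n\Big|_{L^s}\le C|a|_{\ell^s}.\tag{4.1}
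$$

**LEMMA 4.1.** *Let $Z$ be one of these three spaces.*

(i) *Every weak\* null sequence $(g_n)\subset K^\circ$ with $\inf|g_n|>0$ has a subsequence such that*

$$
C^{-1}|a|_{\ell^r}\le\Big|\sum a_ng_n\Big|\le C|a|_{\ell^r}\quad\text{for finitely supported }a\ge0.\tag{4.2}
$$

(ii) *There is $S\in\mathcal L(Z,\Lambda)$ with $S(Z_+)=\Lambda_+$.*

*Proof.* Choose disjoint balls $B_n$ with centers $x_n$ and radii $\rho_n=\delta(x_n)/2\to0$.

Let $Z=L^q(\Omega)$. Since $g_n\ge0$ and $\int g_n\to0$, (4.1) gives the upper estimate in (4.2). The lower estimate follows from $(\sum a_ng_n)^r\ge\sum a_n^rg_n^r$. For (ii), set $(Sz)_n=|B_n|^{-1/r}\int_{B_n}z$. This operator is positive and has the positive right inverse $a\mapsto\sum a_n|B_n|^{-1/q}\chi_{B_n}$.

Let $Z=C_0(\Omega)$. Then (i) holds because the norm is additive on positive measures. For (ii), set $(Sz)_n=z(x_n)$. Bump functions supported in the $B_n$ give a positive right inverse.

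The case $Z=W_0^{1,q}(\Omega)$ is treated in the appendix. ∎

**THEOREM 4.1.** *Let $Z$ be as in Lemma 4.1 and let $Y$ be any Banach space. The following are equivalent.*

(i) *The pair $(Y,Z)$ is not admissible.*

(ii) *$Y^*$ contains a weak\* null sequence satisfying* (4.2).

(iii) *There is $T\in\mathcal L(Y,\Lambda)$ with $TY+\Lambda_+=\Lambda$.*

(iv) *There is a problem* (P) *with $\mathcal C=X$, linear cost, $G_1$ linear and onto, and $G_2$ affine with $G_2(X)-K=Z$, that has a global minimum $y^*$ with $G_2(y^*)=-\delta$ and no nonzero multiplier.*

*Proof.* Theorem 2.1 and Lemma 4.1(i) show that (i) implies (ii). Clearly (iv) implies (i).

Let $(f_n)$ be as in (ii), and set $Te=(\langle f_n,e\rangle)_n$. Splitting $a=a^+-a^-$ extends the upper estimate in (4.2) to coefficients of either sign. Together with the weak\* convergence, this gives $T\in\mathcal L(Y,\Lambda)$. Apply Lemma 2.1 with $\Sigma=Y\times\Lambda_+$ and $L(e,w)=Te+w$. For $a\in\ell^r$ we have

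$$\sigma(a)=|T^*a|+|a^-|_{\ell^r},\qquad|T^*a|\ge C^{-1}|a^+|_{\ell^r}-C|a^-|_{\ell^r}.$$

Thus $\sigma(a)\ge c|a|_{\ell^r}$. Since $L\Sigma$ is a cone, (iii) follows.

Now assume (iii). Since $(S\delta)_n\to0$, we can choose $n_1<n_2<\cdots$ with $(S\delta)_{n_k}\le4^{-k}$. Choose $v\in Z_+$ with $(Sv)_{n_k}=2^{-k}$. On

$$X=\{(e,z,t)\in Y\times Z\times\mathbb R:Te=Sz\}$$

define

$$F_0=-t,\qquad F_1=0,\qquad G_1=e,\qquad G_2=z+tv-\delta .$$

Since $S$ is onto, so is $G_1$. Given $\zeta\in Z$, write $S(\zeta+\delta)=Te+Sk$ with $k\in Z_+$. Then $G_2(e,\zeta+\delta-k,0)+k=\zeta$, which shows that $G_2(X)-K=Z$.

At a feasible point $Sz=0$, and hence $tSv\le S\delta$. This forces $t\le0$, so $y^*=0$ is optimal. Every multiplier satisfies $\mu_2\ge0$ and $\langle\mu_2,\delta\rangle=0$. Test functions are dense in $Z$, and each is bounded in modulus by a multiple of $\delta$. Hence $\mu_2=0$. Now (2.1) reads $-\lambda_0t+\langle\mu_1,e\rangle\ge0$ for all $t$ and $e$, so $\lambda_0=0$ and $\mu_1=0$. ∎

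Define the sets of exceptional exponents

$$
\mathcal E(p)=\begin{cases}(1,\infty)&\text{if }p=1,\\ \{p,2\}&\text{if }1<p\le2,\\ [2,p]&\text{if }2<p<\infty,\\ [2,\infty)&\text{if }p=\infty.\end{cases}
$$

**THEOREM 4.2.** *Let $Y$ be isomorphic to $L^p(\Omega)$, $1\le p\le\infty$. For $Z=L^q(\Omega)$ or $Z=W_0^{1,q}(\Omega)$ with $1<q<\infty$, the pair $(Y,Z)$ is admissible if and only if $q\notin\mathcal E(p)$. The pair $(Y,L^1(\Omega))$ is never admissible, and $(Y,L^\infty(\Omega))$ always is.*

*Proof.* Recall that, for $1\le s<\infty$, the space $\ell^r$ embeds isomorphically in $L^s$ if and only if $r=2$, $r=s$, or $s<r<2$ [AK, section 6.4]. For $s=p'$ and $r=q'$ this says that $q\in\mathcal E(p)$.

If $q\in\mathcal E(p)$, then $\ell^q$ is a quotient of $Y$. For $p>1$ this follows by taking adjoints. For $p=1$ it holds because every separable Banach space is a quotient of $L^1$. Thus Theorem 4.1(iii) is satisfied.

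Conversely, let $(f_n)$ be as in Theorem 4.1(ii). If $1<p<\infty$, this sequence is weakly null in a space with an unconditional basis. It therefore has an unconditional basic subsequence, which spans $\ell^r$ by (4.2). Hence $q\in\mathcal E(p)$. If $p=\infty$, then $Y^*$ is isomorphic to an $L^1$-space and has cotype $2$. Averaging over signs gives

$$cN^{1/2}\le\mathbb E\Big|\sum_{n\le N}\pm f_n\Big|\le CN^{1/r},$$

so $q\ge2$. For $p=1$ there is nothing to prove.

For $Z=L^1(\Omega)$ take $\Lambda=\ell^2$, which is a quotient of $Y$. Let $(w_n)$ list, each infinitely often, the finitely supported nonnegative rational vectors in the unit ball of $\ell^2$. Set $Sz=\sum(\int_{B_n}z)w_n$. For $w\in\Lambda_+\cap B$ there is $w_n\le w$ with $|w-w_n|\le1/2$. Repeating this step with $2(w-w_n)$ gives $w=\sum_{k\ge0}2^{-k}w_{n_k}$. Hence $S(Z_+)=\Lambda_+$, and the construction proving (iii)$\Rightarrow$(iv) applies unchanged.

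The case $Z=L^\infty(\Omega)$ is covered by Remark 2.1. ∎

**COROLLARY 4.1.** *The pair $(Y,C_0(\Omega))$ is admissible if and only if $Y$ is a Grothendieck space, that is, every weak\* null sequence in $Y^*$ is weakly null.*

*Proof.* By Mazur's theorem, a sequence satisfying (4.2) with $r=1$ is not weakly null. Conversely, a bounded sequence that is not weakly null has a subsequence on which some element of $Y^{**}$ is at least $1$. This subsequence satisfies (4.2) with $r=1$. ∎

**COROLLARY 4.2.** *Let $Y=L^p(\Omega)$, and let $Z_i$ be $L^{q_i}(\Omega)$ or $W_0^{1,q_i}(\Omega)$ for $2\le i\le m$, with all exponents in $(1,\infty)$. This family is admissible if and only if the $q_i$ are pairwise distinct and lie outside $\mathcal E(p)$.*

*Proof.* By Lemma 4.1(i), resonance of $Z_i$ and $Z_j$ forces $q_i=q_j$. Conversely, the coordinate functionals of $S$ are positive, weak\* null, and equivalent to the unit vector basis of $\ell^r$. Equal exponents therefore give resonance. Now apply Corollary 3.1 and Theorem 4.2. ∎

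*Remark 4.1.* For $1<q<\infty$, $q\ne2$, the pair $(L^2,L^q)$ is admissible although $\ell^2$ is a quotient of both spaces. On the other hand, let $Y$ be the James space and let $Z=c_0$, ordered pointwise. These spaces have no common infinite-dimensional quotient, since $\ell^1$ does not embed in $Y^*$. But $Y$ is separable and nonreflexive, hence not a Grothendieck space. The sequence from the proof of Corollary 4.1 and the unit vectors of $\ell^1$ give resonance, so this pair is not admissible.

## 5. A sharp dimension-free estimate.

Every finite-dimensional family is admissible, so for discretized problems the relevant question concerns constants. Let $m=2$, $Y=L^p(\nu_1)$, and $Z=L^q(\nu_2)$, ordered pointwise. Here $1<p,q<\infty$, and $\nu_1,\nu_2$ are arbitrary $\sigma$-finite measures. In particular $\ell_n^p$ and $\ell^q_n$ are allowed.

Let $D_0\subset D$ be closed, bounded, and convex, and let it contain the feasible point $y^*$. We assume that, with $\kappa_1,\kappa_2\ge1$,

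$$
\begin{cases}|\Gamma_1(y)|\le1,\quad|G_2(y)^+|\le1\quad\text{for }y\in D_0,\\ B_Y\subset\kappa_1\Gamma_1(D_0),\qquad B_Z\subset\kappa_2(G_2(D_0)-K).\end{cases}\tag{5.1}
$$

By Lemma 2.1, $(\mathrm R_1)$ and $(\mathrm R_2)$ imply (5.1) for some $D_0,\kappa_1,\kappa_2$, once $G_1$ is scaled so that $\|G_1'(y^*)\|\le1$. Put $\kappa=\kappa_1\kappa_2$.

For $w\in Z_+$ let $\rho(w)$ be the supremum of all $\rho\ge0$ such that the system

$$y\in D_0,\qquad\Gamma_1(y)=0,\qquad G_2(y)\le w+z$$

is solvable whenever $|z|\le\rho$. Set $\rho^*=\sup\{\rho(w):w\in Z_+\cap B\}$. Thus $\rho^*$ measures how much joint regularity can be gained by relaxing the inequality with one fixed function. For $Z=\ell^q_n$, the interior of the cone alone guarantees only $\rho^*\ge n^{-1/q}$.

For $q\notin\mathcal E(p)$, let $q_-<q<q_+$ be the nearest elements of $\mathcal E(p)\cup\{0,\infty\}$ on either side of $q$. Define

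$$d_-=\frac1{q_-}-\frac1q,\qquad d_+=\frac1q-\frac1{q_+},\qquad\gamma=\frac1q\Big(\frac1{d_-}+\frac1{d_+}\Big).$$

If $q_-=0$, we put $1/d_-=0$ and omit all terms below that contain $N^{-d_-}$. For example,

$$\gamma=\frac{\max(2,q)}{|q-2|}\quad\text{if }p=2 .$$

In this section $c$ and $C$ denote positive constants depending only on $p$ and $q$. We write $s=p'$ and $r=q'$.

**LEMMA 5.1.** *Let $q\notin\mathcal E(p)$. Let $f_1,f_2,\dots$ be independent, identically distributed random elements of $L^s(\nu_1)$ taking finitely many values. Set $\Phi(N)=(\mathbb E|f_1+\dots+f_N|^s)^{1/s}$. Then, for $1\le N\le n$,*

$$
\frac{\Phi(N)}{N^{1/r}}\le C\Big(N^{-d_-}\Phi(1)+\Big(\frac Nn\Big)^{d_+}\frac{\Phi(n)}{n^{1/r}}\Big).\tag{5.2}
$$

*Proof.* It suffices to show that $\Phi$ is comparable to a sum of nonnegative functions $\psi$, each of which satisfies

$$
\psi(N)\le N^{1-1/q_-}\psi(1)\qquad\text{or}\qquad\psi(N)\le(N/n)^{1-1/q_+}\psi(n),\tag{5.3}
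$$

where the first alternative is used only if $q_->0$. Put $\xi_k=f_k-\mathbb Ef_k$. Then $\Phi(N)$ is comparable to $N|\mathbb Ef_1|+(\mathbb E|\sum_{k\le N}\xi_k|^s)^{1/s}$. The first summand satisfies the second alternative.

Let $s\ge2$. Rosenthal's two-sided inequality [R2], applied pointwise and integrated, shows that the second summand is comparable to

$$N^{1/2}\big|(\mathbb E\xi_1^2)^{1/2}\big|_{L^s}+N^{1/s}\big(\mathbb E|\xi_1|_{L^s}^s\big)^{1/s}.$$

These terms are multiples of $N^{1-1/t}$ with $t\in\{2,p\}$. Each such $t$ satisfies $t\le q_-$ or $t\ge q_+$, which gives (5.3).

Let $s<2$. By the Marcinkiewicz–Zygmund inequality the second summand is comparable to

$$\psi(N)=\Big(\int\mathbb E\Big(\sum_{k\le N}\xi_k^2\Big)^{s/2}d\nu_1\Big)^{1/s}.$$

Subadditivity of $t\mapsto t^{s/2}$ gives $\psi(N)\le N^{1/s}\psi(1)$, which settles the case $q>p$. Pointwise, the conditional expectation of $\sum_{k\le N}\xi_k^2$ given $\sum_{k\le n}\xi_k^2$ is $\frac Nn\sum_{k\le n}\xi_k^2$. Jensen's inequality therefore gives $\psi(N)\le(N/n)^{1/2}\psi(n)$, which settles the case $q<2$. ∎

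**THEOREM 5.1.** *If $q\notin\mathcal E(p)$ and* (5.1) *holds, then $\rho^*\ge c\,\kappa^{-\gamma}$.*

*Proof.* For $\mu=(f,g)\in L^s\times L^r_+$ set

$$\sigma(\mu)=\sup_{y\in D_0}\big(-\langle f,\Gamma_1(y)\rangle-\langle g,G_2(y)\rangle\big)\ge0 .$$

This function is sublinear, and (5.1) gives

$$
|f|\le\kappa_1(\sigma(\mu)+|g|),\qquad|g|\le\kappa_2(\sigma(\mu)+|f|).\tag{5.4}
$$

Let $U=\{\mu:|g|=1,\ \sigma(\mu)\le1\}$. On $U$ we have $|f|\le2\kappa_1$. Suppose that, for some $n$, a finitely supported probability distribution on $U$ satisfies

$$
\mathbb E\sigma(\mu)+|\mathbb Eg|\le n^{-1/q}.\tag{5.5}
$$

Let $(f_k,g_k)$ be independent samples from it. For independent nonnegative random variables, Rosenthal's inequality [R2] reads $\mathbb E(\sum X_k)^r\le C((\sum\mathbb EX_k)^r+\sum\mathbb EX_k^r)$. Applying it pointwise and integrating, we find

$$\mathbb E\Big|\sum_{k\le n}g_k\Big|\le C\big(n|\mathbb Eg|+n^{1/r}\big)\le Cn^{1/r}.$$

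By sublinearity, (5.4), and (5.5), it follows that $\mathbb E|\sum_{k\le n}f_k|\le C\kappa_1n^{1/r}$. The Hoffmann-Jørgensen inequality [LeT, Chapter 6] then yields

$$\Phi(n)\le C\Big(\mathbb E\Big|\sum_{k\le n}f_k\Big|+\sup|f_1|\Big)\le C\kappa_1n^{1/r}.$$

Also $\Phi(1)\le2\kappa_1$. On the other hand, positivity of the $g_k$ and (5.4) give

$$N^{1/r}\le\mathbb E\Big|\sum_{k\le N}g_k\Big|\le\kappa_2\big(Nn^{-1/q}+\Phi(N)\big).$$

Using (5.2) and $d_+\le1/q$, we obtain a constant $C_0=C_0(p,q)\ge1$ such that

$$1\le C_0\kappa\big(N^{-d_-}+(N/n)^{d_+}\big)\quad\text{for }1\le N\le n.$$

With $\theta=4C_0\kappa$, this inequality is false for

$$
N=\lceil\theta^{1/d_-}\rceil,\qquad n=N\lceil\theta^{1/d_+}\rceil.\tag{5.6}
$$

For this $n$, therefore, no distribution satisfies (5.5). Note that $\eta:=n^{-1/q}\ge c\kappa^{-\gamma}$.

The expression $\mathbb E(\sigma(\mu)+\langle g,w\rangle)$ is affine in the distribution. It is affine and weakly continuous in $w$ on the weakly compact convex set $Z_+\cap B$, and its maximum there is the left side of (5.5). The minimax theorem provides $w\in Z_+\cap B$ with $\sigma(\mu)+\langle g,w\rangle\ge\eta$ on $U$. If $U$ is empty, any $w$ will do. Since $\eta\le1$, homogeneity gives

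$$
\sigma(\mu)+\langle g,w\rangle\ge\eta|g|\quad\text{for all }\mu\in L^s\times L^r_+.\tag{5.7}
$$

Finally, let $M=\{(\Gamma_1(y),z):y\in D_0,\ G_2(y)\le w+z\}$. The supremum of $-\langle\mu,\cdot\rangle$ over $M$ equals the left side of (5.7) if $g\ge0$, and it is infinite otherwise. By (5.7), (5.4), and separation, $\overline M$ contains $\{0\}\times\eta B_Z$ and a neighborhood of $0$.

The set $M$ is a linear image of the closed convex set of the corresponding pairs $(y-y^*,z)$. Since $D_0$ is bounded, bounded parts of $M$ come from bounded parts of that set. Lemma 2.1 thus gives $0\in\operatorname{int}M$. Hence $t\overline M\subset M$ for $0\le t<1$, and $\rho(w)\ge\eta$. ∎

*Remark 5.1.* Suppose that $F_0'(y^*)(y-y^*)+F_1(y)-F_1(y^*)\le\Delta$ on $D_0$. By (2.1) and (5.7), every multiplier satisfies

$$|\mu_2|_{L^{r}}\le C\kappa^\gamma\Big(\int w\mu_2\,d\nu_2+\lambda_0\Delta\Big),$$

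where $w$ depends only on $D_0$ and the constraints. The weight plays a role similar to the change of density in [R3].

**THEOREM 5.2.** *Let $Y=L^p(0,1)$.*

(i) *If $q\notin\mathcal E(p)$, then for every sufficiently large $\kappa$ there are $n$ and linear data with $Z=\ell_n^q$ that satisfy* (5.1) *and $\rho^*\le C\kappa^{-\gamma}$.*

(ii) *If $q\in\mathcal E(p)$, then for every $n$ there are linear data with $Z=\ell^q_n$ that satisfy* (5.1) *with $\kappa\le C$ and $\rho^*\le n^{-1/q}$.*

*Proof.* Take $X=\mathcal C=Y$, zero cost, $y^*=0$, $D_0=B_Y$, $G_1(y)=y$, and $G_2=A$, where $A\in\mathcal L(Y,\ell_n^q)$ and $\|A\|\le1$. Then $\kappa_1=1$. The equation forces $y=0$, so

$$\rho(w)=\min_kw_k\le n^{-1/q}\quad\text{for }w\in Z_+\cap B.$$

It remains to choose $A$ such that every nonnegative $z\in B_Z$ is dominated by an element of $\kappa A(B_Y)$.

In case (ii), $\ell^q$ is a quotient of $Y$. We compose a surjection of norm one with the projection onto the first $n$ coordinates.

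In case (i), let $\theta\ge1$ and define $N,n$ by (5.6). Let $V_-=\ell_n^{q_-}$, or $V_-=\{0\}$ if $q_-=0$. Let $V_+=\ell_n^{q_+}$ if $q_+<\infty$. Otherwise let $V_+$ be the line of constant vectors with the maximum norm. Give $V=V_-\times V_+$ the sum norm.

The finite nonzero exponents among $q_\pm$ belong to $\{2,p\}$, and $\ell^p\times\ell^2$ is a quotient of $Y$. Hence there is $Q\in\mathcal L(Y,V)$ with $\|Q\|\le1$ and $Q(B_Y)\supset c_1B_V$, where $c_1>0$ does not depend on $n$. Set

$$A=TQ,\qquad T(a,b)=a+n^{-d_+}b .$$

By Hölder's inequality $\|T\|\le1$.

Let $z\ge0$ with $|z|_q\le1$. Let $a$ retain the $N$ largest coordinates of $z$, so that $|a|_{q_-}\le N^{d_-}\le2\theta$. If $q_-=0$, then $N=1$ and we take $a=0$ instead. In both cases $|z-a|_\infty\le N^{-1/q}$, and hence $|z-a|_{q_+}\le N^{-d_+}$.

Put $b=n^{d_+}(z-a)$ if $q_+<\infty$. Otherwise let $b$ be the constant vector with entries $(n/N)^{1/q}$. Then

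$$T(a,b)\ge z,\qquad|b|_{q_+}\le(n/N)^{d_+}\le2\theta .$$

Thus (5.1) holds with $\kappa=4\theta/c_1$, whereas $\rho^*\le n^{-1/q}\le\theta^{-\gamma}$. ∎

## 6. Appendix.

We prove Lemma 4.1 for $Z=W_0^{1,q}(\Omega)$, normed by $|\nabla z|_{L^q}$.

For (i) we use the truncation argument of Boccardo and Murat [BM]. We may assume that $|g_n|=1$. Choose $u_n$ with $|\nabla u_n|_{L^q}=1=\langle g_n,u_n\rangle$. Differentiability of the norm gives

$$\langle g_n,z\rangle=\int j(\nabla u_n)\cdot\nabla z,\qquad j(\xi)=|\xi|^{q-2}\xi .$$

Along a subsequence, $u_n\to u$ weakly in $Z$, strongly in $L^q$, and almost everywhere. Let $\tau_n=\max(-1,\min(1,u_n-u))$. Then $\tau_n\to0$ weakly in $Z$ and strongly in $L^q$. Positivity of $g_n$ gives

$$|\langle g_n,\delta\tau_n\rangle|\le\langle g_n,\delta\rangle\to0 .$$

The integrals $\int\tau_nj(\nabla u_n)\cdot\nabla\delta$ and $\int\delta\,j(\nabla u)\cdot\nabla\tau_n$ also tend to $0$. Therefore

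$$\int_{\{|u_n-u|<1\}}\delta\,\big(j(\nabla u_n)-j(\nabla u)\big)\cdot(\nabla u_n-\nabla u)\to0 .$$

The integrand is nonnegative. By strict monotonicity and coercivity of $j$, we have $\nabla u_n\to\nabla u$ almost everywhere along a further subsequence. Thus $j(\nabla u_n)\to j(\nabla u)$ weakly in $L^r$, and $\int|\nabla u|^q=\lim\langle g_n,u\rangle=0$.

Hence $\nabla u_n\to0$ in measure. We may therefore assume that (4.1) holds for $|\nabla u_n|$ in $L^q$ and for $|\nabla u_n|^{q-1}$ in $L^r$. The latter gives the upper estimate in (4.2). For the lower estimate let $a\ge0$ and $z=\sum a_n^{r-1}|u_n|$. Then $|\nabla z|_{L^q}\le C|a|_{\ell^r}^{r-1}$, while positivity gives

$$\Big\langle\sum a_ng_n,z\Big\rangle\ge\sum a_n^r\langle g_n,|u_n|\rangle\ge|a|_{\ell^r}^r .$$

This proves (i).

For (ii), set $(Sz)_n=\rho_n^{d/q-1-d}\int_{B_n}z$. We have $\delta\le3\rho_n$ on $B_n$. The inequalities of Hölder and Hardy therefore give

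$$|Sz|_{\ell^q}\le C|z/\delta|_{L^q}\le C|\nabla z|_{L^q}.$$

Let $\varphi\ge0$ be smooth and compactly supported in the open unit ball, with $\int\varphi=1$. Then

$$a\mapsto\sum a_n\rho_n^{1-d/q}\,\varphi\big((\cdot-x_n)/\rho_n\big)$$

is a bounded positive right inverse of the positive operator $S$. Hence $S(Z_+)=\ell^q_+$. ∎
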